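# Which magnification factors can a shallow neural network produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained classifiers are observed to enlarge the Riemannian volume element of their hidden representation near decision boundaries. We ask how far one hidden layer can go in this direction when its width and weights are unrestricted. The answer depends on how error is measured. For activations such as the sigmoid, shallow networks approximate every continuous magnification factor on a cube in $L^p$, for all $p<\infty$. Uniform approximation fails in every input dimension $d\ge2$, for every $C^1$ activation, and curved decision boundaries are an obstruction. If a boundary has a point of definite curvature, a shallow network cannot uniformly approximate a narrow magnification profile around it that decays faster than $\mathrm{dist}^{-1/4}$. The inequality behind this statement is sharp up to constants for a circle in the plane. With two sigmoid layers, every continuous magnification factor can be approximated uniformly.

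## 1. Introduction

A feature map $\Phi$ pulls the Euclidean metric of feature space back to a metric $g$ on the inputs. The magnification factor $\sqrt{\det g}$ records how much representational volume each region of input space receives. Amari and Wu (1999) proposed to improve kernel classifiers by making this factor large near the decision boundary. Zavatone-Veth et al. (2023) found that neural networks move in this direction during training, already with one hidden layer. They also found that the contrast between the boundary and its surroundings grows with depth.

These observations raise a question that does not depend on the training algorithm: which functions can $\sqrt{\det g}$ be? In particular, can a shallow network magnify a decision boundary and nothing else?

The universal approximation theorem does not settle this. It uses readout weights of both signs to cancel the effect of each unit away from a target region, whereas every unit adds a positive semidefinite term to $g$. Positivity does not settle it either, because the determinant is nonlinear and can be small where $g$ is large.

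We answer the question in three parts. In §3, we show that shallow networks with sigmoid-like activations can match any continuous magnification factor outside a set of arbitrarily small volume. In §4, we prove our main result, which shows that this exceptional set cannot be removed when $d\ge2$. A shallow network that magnifies a whole shell around a boundary with a point of definite curvature must also produce substantial excess magnification. The bound is independent of the width, the weights and the $C^1$ activation. In §5, we show that a second sigmoid-like layer removes the obstruction. Related work is reviewed in Appendix A, and proofs are in Appendices B–D.

## 2. Preliminaries

We use the conventions of Zavatone-Veth et al. (2023). A shallow network of width $n$ on $\mathbb R^d$, with activation $\phi\in C^1(\mathbb R)$, has features $\Phi_j(x)=n^{-1/2}\phi(w_j\cdot x+b_j)$. It induces the possibly degenerate metric
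$$g(x)=\frac1n\sum_{j=1}^n\phi'(w_j\cdot x+b_j)^2\,w_jw_j^\top .$$
We call any finite sum
$$g(x)=\sum_j\psi_j(\theta_j\cdot x)\,\theta_j\theta_j^\top,\qquad \psi_j\ge0\text{ continuous},\tag{1}$$
a *ridge metric*. The vectors $\theta_j$ may be taken to have unit length. This class contains the Euclidean metric and is closed under sums, positive multiples and affine pullbacks. Integrating each $\psi_j$ twice gives $g=\nabla^2u$ for a convex $u\in C^2(\mathbb R^d)$.

We call $\phi\in C^1$ *localized* if it is nonconstant and $\phi'\in L^2(\mathbb R)$. The sigmoid, $\tanh$ and $\operatorname{erf}$ are localized.

**Lemma 1.** *Every shallow network induces a ridge metric. If $\phi$ is localized, every ridge metric is, on each compact set, a uniform limit of metrics of shallow networks with activation $\phi$.*

## 3. Magnification factors of shallow feature maps

We first allow errors on a small set.

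**Theorem 2.** *Let $\phi$ be localized, let $f:[0,1]^d\to[0,\infty)$ be continuous, and let $\varepsilon>0$. There is a shallow network with activation $\phi$ such that $\sqrt{\det g}\le f+\varepsilon$ on the whole cube, and $\sqrt{\det g}\ge f-\varepsilon$ outside a subset of volume at most $\varepsilon$.*

Shallow magnification factors are therefore dense among the nonnegative functions in $L^p([0,1]^d)$ for every $1\le p<\infty$.

The construction (Appendix B) fills most of the cube with thin parallel slabs and solves a lower-dimensional problem in each. The units assigned to one slab necessarily enter others. We order the slabs so that units only enter later ones, where their effect can be made negligible. The exceptional set arises from the gaps between slabs.

## 4. Magnification near curved decision boundaries

### 4.1 A bound independent of width and activation

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\Gamma\subset\mathbb R^d$ be closed. We call $x_0\in\Gamma\cap\Omega$ an *elliptic point* if, near $x_0$, the set $\Gamma$ is a $C^2$ hypersurface with definite second fundamental form. Every compact $C^2$ hypersurface without boundary in $\Omega$ has such a point. In the plane, any point of nonzero curvature qualifies, such as a crest of the sinusoidal boundary used by Zavatone-Veth et al. (2023). Write $\Gamma_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)\le\delta\}$.

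**Theorem 3.** *Let $d\ge2$, and suppose that $\Gamma$ has an elliptic point. There are $c,r_0>0$, depending only on $\Gamma$ and $\Omega$, with the following property. Let $g$ be a ridge metric, and let $F:[0,\infty)\to[0,\infty)$ be nonincreasing with $\det g(x)\le F(\operatorname{dist}(x,\Gamma))$ on $\Omega$. Then*
$$\int_0^rF(s)\,ds\ \ge\ c\,\sqrt{\delta r}\ \inf_{\Gamma_\delta}\det g\qquad\text{for all }0<\delta\le r\le r_0.\tag{2}$$

The values on $\Gamma_\delta$ alone would force only the factor $\delta$ on the right. The extra factor $\sqrt{r/\delta}$ is the excess that a shallow network cannot avoid. The theorem passes to uniform limits, so it also covers infinite-width metrics that arise as such limits.

**Corollary 4.** *Under the same assumptions on $d$ and $\Gamma$, let $P:[0,\infty)\to[0,\infty)$ be continuous and nonincreasing, with $P(1)>0$ and $P(s)=o(s^{-1/4})$ as $s\to\infty$. There is $\varepsilon>0$ such that, for all sufficiently small $\delta$, every shallow network with a $C^1$ activation satisfies*
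$$\sup_{x\in\Omega}\Big|\sqrt{\det g(x)}-P\big(\operatorname{dist}(x,\Gamma)/\delta\big)\Big|>\varepsilon .$$

*Proof.* If the error were at most $\varepsilon\le P(1)/2$, then (2) with $r=R\delta$ would give
$$2\int_0^RP^2+2\varepsilon^2R\ge \tfrac c4\,P(1)^2\sqrt R.$$
The integral is $o(\sqrt R)$. The inequality therefore fails if we choose $R$ large, then $\varepsilon$ small, and take any $\delta\le r_0/R$. ∎

Taking $\Gamma$ to be a sphere and $P$ a Gaussian shows that shallow magnification factors are not uniformly dense in any dimension $d\ge2$. Some curvature assumption is necessary. For $\Gamma=\{x_1=0\}$, the ridge metric $\operatorname{diag}(P(|x_1|/\delta)^2,1,\dots,1)$ realizes every profile exactly.

The reason behind (2) is that each unit acts equally along entire hyperplanes, and a hyperplane can follow a curved shell only briefly. To apply this to the determinant, we must average with weights adapted to the network, since Theorem 2 shows that volume averages over fixed regions see no obstruction.

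The proof (Appendix C) selects a family of segments that cross $\Gamma$ and along which the potential $u$ bends least. A Monge–Ampère estimate shows that if $\det g$ concentrates in the shell, then so does the bending of $u$ along these segments. A covering argument shows that the bending due to any one hyperplane cannot concentrate there.

### 4.2 Sharpness in the plane

**Proposition 5.** *Let $\phi$ be localized, let $\Gamma$ be the unit circle, and let $\Omega$ be the concentric disc of radius $2$. There are absolute constants $c,C>0$ such that, for every $0<\delta\le1/10$, some shallow network satisfies*
$$\det g\ge c\,\delta^{-1/2}\ \text{ on }\Gamma_\delta,\qquad \det g\le C\big(\delta+\operatorname{dist}(\cdot,\Gamma)\big)^{-1/2}\ \text{ on }\Omega .$$

For this network both sides of (2) are at most of order $\sqrt r$, and the right side attains that order for every $r\in[\delta,r_0]$. The construction (Appendix D) adds units tangent to the circle to a Euclidean background. The inverse square root is the familiar intensity law at a fold caustic (Berry and Upstill, 1980).

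## 5. Beyond one hidden layer

A network with two hidden layers has feature map $\Phi^{(2)}\circ\Phi^{(1)}$, where both factors are shallow feature maps.

**Proposition 6.** *If $\phi$ is localized, every continuous $f:[0,1]^d\to[0,\infty)$ is a uniform limit of magnification factors of networks with two hidden layers and activation $\phi$.*

This is a short consequence of classical universal approximation (Appendix B.3). Together with Corollary 4, it gives a depth separation for representational geometry that no increase in width can close.

## 6. Discussion

For localized activations and $d\ge2$, one hidden layer is universal for magnification factors in $L^p$ exactly when $p<\infty$. A shallow network can concentrate its magnification tightly around a spherical boundary, but only by leaving gaps along it. The difference matters when discriminability is required at every input, as in worst-case robustness.

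Several questions remain open. We have shown that (2) is sharp only in the plane, and a stronger inequality may hold for $d\ge3$. Theorem 3 does not cover boundaries without elliptic points, such as cylinders, or activations that are not $C^1$. The construction for Theorem 2 uses very large weights and widths, which we have not tried to optimize. Finally, these results concern what networks can represent. They are consistent with the observed growth of contrast with depth, but they do not show that trained networks approach the limit (2).

## Appendix A. Overview of related work

The closest work is Zavatone-Veth et al. (2023). They derive the shallow metric, note the symmetry of $\partial_\alpha g_{\mu\nu}$ that makes it a Hessian, and expand $\det g$ in minors of the weight matrix. Burges (1999) and Cho and Saul (2011) compute the geometry of particular kernels, and Hanin et al. (2021) bound volume distortion in random networks. Brandon et al. (2025) and Cayco-Gajic and Pellegrino (2026) report warping near class boundaries in further trained models. We know of no earlier result on the density of the set of attainable magnification factors.

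It is known that nonzero shallow network outputs cannot be localized on all of $\mathbb R^d$ when $d\ge2$ (Wang and Qu, 2019; van Nuland, 2023). That obstruction disappears on bounded domains. The one in Theorem 3 is present in every neighbourhood of an elliptic point.

Our tools come from convex analysis. Lemma 9 is a form of Alexandrov's estimate (see Figalli, 2017). Covering by sections of a convex function goes back to Caffarelli and Gutiérrez (1996), who assume a doubling condition. We have no such condition, so Lemma 8 adapts the overlap argument for Macbeath regions (Ewald et al., 1970). The non-crossing property and Jacobian bound for our segments are those of displacement interpolation (McCann, 1997). The ordered slabs of Appendix B.2 were suggested by Nikodym-type sets.

## Appendix B. Proofs of the approximation results

### B.1 Proof of Lemma 1

The first claim is immediate. For the second, we may assume that each $\psi_j$ has compact support. The functions $a\phi'(a\,\cdot)^2/\|\phi'\|_2^2$ form an approximate identity as $a\to\infty$. Convolving with $\psi_j$ and taking Riemann sums gives, uniformly on compact sets,
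$$\psi_j(s)\approx\sum_ic_{ij}\,a^2\phi'\big(a(s-s_i)\big)^2,\qquad c_{ij}\ge0,\quad \sum_{i,j}c_{ij}=O(1/a).$$
Take $a$ large enough that $\sum c_{ij}\le1$. Use $\lfloor nc_{ij}\rfloor$ units with weight $a\theta_j$ and bias $-as_i$, give the remaining units zero weight, and let $n\to\infty$. ∎

### B.2 Proof of Theorem 2

We first record a covering fact. *For $L\ge1$ and $\kappa,\varepsilon>0$, there is a finite sequence of closed intervals $J_k\subset[0,1]$, each of length at most $\kappa$ and with total length at least $1-\varepsilon$, such that the concentric dilate $LJ_k$ misses $J_l$ whenever $l<k$.*

To construct it, cut the uncovered part of $[0,1]$ into finitely many intervals of length at most $\kappa$. Append the middle fraction $1/(2L)$ of each to the sequence, and repeat. Each round multiplies the uncovered length by $1-1/(2L)$.

By Lemma 1, the theorem reduces to the following claim. For each continuous $T\ge0$ on the cube and each $\varepsilon>0$, some ridge metric has $\det g\le T+\varepsilon$ everywhere, and $\det g\ge T-\varepsilon$ off a set of volume at most $\varepsilon$. We induct on $d$. For $d=1$, take $g=T$.

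For $d\ge2$, write $x=(y,z)$ with $y\in[0,1]^{d-1}$. Choose $\kappa$ so that $T$ changes by at most $\varepsilon$ when $z$ changes by at most $2\kappa$. For each $a$ in a finite $\kappa$-net of $[0,1]$, apply the inductive hypothesis to $T(\cdot,a)$. This gives a metric of the form (1), whose profiles we take to be compactly supported. Define its shift by
$$G^a(y;\tau)=\sum_j\psi_j(\theta_j\cdot y+\tau)\theta_j\theta_j^\top .$$
There are $\tau_0>0$ and $L\ge1$ such that, for all $a$ and all $y$ in the cube,
$$|\det G^a(y;\tau)-\det G^a(y;0)|\le\varepsilon\ \text{ if }|\tau|\le\tau_0,\qquad G^a(y;\tau)=0\ \text{ if }|\tau|\ge L\tau_0 .$$

Take the intervals $J_k$ for this $L$, with centres $z_k$ and half-lengths $r_k$. Let $a_k$ be a net point nearest to $z_k$, and put
$$G_k(y,z)=G^{a_k}\big(y;\tau_0(z-z_k)/r_k\big).$$
Then $G_k$ vanishes for $z\notin LJ_k$. It is the upper left block of a ridge metric $\widehat G_k$ on $\mathbb R^d$, with directions $(\theta_j,\tau_0/r_k)$.

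Choose continuous $\chi_k:\mathbb R\to[0,1]$, supported in $J_k$ and equal to $1$ on all but a fraction $\varepsilon$ of it. Consider the ridge metric
$$g=R^{-1}\sum_lN^l\widehat G_l+R^{d-1}\sum_kN^{-(d-1)k}\chi_k(z)\,e_de_d^\top .$$
The determinant is affine in the last diagonal entry, so as $R\to\infty$,
$$\det g\to\sum_k\chi_k(z)\det\Big(\sum_lN^{l-k}G_l\Big)$$
uniformly on the cube. For $z\in J_k$, the terms with $l>k$ vanish. Letting $N\to\infty$ therefore gives the uniform limit $\sum_k\chi_k\det G_k$.

This limit is at most $T+3\varepsilon$ everywhere. It is at least $T-3\varepsilon$ off a set of volume at most $3\varepsilon$. Since $\varepsilon$ was arbitrary, the induction is complete. ∎

### B.3 Proof of Proposition 6

We may assume that $f$ extends smoothly to $\mathbb R^d$. The map
$$\Psi(x)=\Big(\int_0^{x_1}f(\tau,x_2,\dots,x_d)\,d\tau,\ x_2,\dots,x_d\Big)$$
has Jacobian determinant $f$. For nonpolynomial $\phi\in C^1$, the span of the functions $\phi(w\cdot x+b)$ is dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Hence $V\Phi^{(1)}$ is $C^1$-close to $\Psi$ for some shallow $\Phi^{(1)}$ and some matrix $V$.

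By Lemma 1, some shallow $\widehat\Phi$ on $\mathbb R^d$ induces a nearly Euclidean metric on a ball containing $V\Phi^{(1)}([0,1]^d)$. The map $\Phi^{(2)}(a)=\widehat\Phi(Va)$ is a shallow feature map. By the chain rule, the magnification factor of $\Phi^{(2)}\circ\Phi^{(1)}$ is uniformly close to $f$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Reduction to a normalized problem

Let $t_0=1/(16d)$, and let $B$ be the closed ball of radius $5d$ about the origin.

**Proposition 7.** *Let $d\ge2$, and let $\zeta\in C^2(B)$ be concave, with $\|\zeta\|_{C^2}\le A$ and $\zeta(0)=1$. Assume that $\min\{\zeta(t_0e),\zeta(-t_0e)\}\le-1$ for every unit vector $e$. Let $0<\delta\le1/4$, and suppose that every line meets $\{|\zeta|\le\delta\}$ in length at most $\lambda$.*

*Let $g$ be a ridge metric with $\det g\ge M>0$ on $\{|\zeta|\le\delta\}$ and $\det g\le F(|\zeta|)$ on $B$, where $F\ge0$ is nonincreasing. Then, with $\eta=\int_0^1F$,*
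$$\delta M\le C(d,A)\,\lambda\,\eta .$$

*Proof of Theorem 3 from Proposition 7.* Choose affine coordinates at the elliptic point in which $\Gamma$ is locally $\{x_d=\gamma(x')\}$, with $\gamma(0)=0$, $\nabla\gamma(0)=0$ and $\nabla^2\gamma(0)=2I$. Let $K=3/t_0^2$. Substitute $x'=\sqrt r\,\xi'$ and $x_d=r(\xi_d+1/K)$, and set
$$\zeta(\xi)=\frac Kr\big(x_d-\gamma(x')\big).$$
As $r\to0$, the image of $B$ shrinks to the elliptic point, and $\zeta\to1+K(\xi_d-|\xi'|^2)$ in $C^2(B)$. The limit is at most $-2$ at one of $\pm t_0e$. So for small $r$ the function $\zeta$ is concave and satisfies the hypotheses with $A=A(d)$.

Along a line with unit direction $e$, we have $|\zeta'|\ge c$ if $|e'|$ is small, and $\zeta''\le-c$ otherwise. Each line therefore meets $\{|\zeta|\le\delta'\}$ in length at most $C\sqrt{\delta'}$. Also,
$$c_1r|\zeta|\le\operatorname{dist}(x,\Gamma)\le C_1r|\zeta|$$
for constants $c_1\le1$ and $C_1\ge4$.

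Apply the proposition to the pullback of $g$, with $\delta'=\delta/(C_1r)$. The constant Jacobian cancels from the two sides, leaving
$$\delta'\inf_{\Gamma_\delta}\det g\le C\sqrt{\delta'}\int_0^1F(c_1r\sigma)\,d\sigma\le \frac{C\sqrt{\delta'}}{c_1r}\int_0^rF.$$
This is (2). ∎

The rest of this appendix proves Proposition 7. Constants $c,C$ depend only on $d$ and $A$. We write $|\cdot|$ for volume in the appropriate dimension.

### C.2 Tools from convex geometry

For a convex body $K\subset\mathbb R^k$ with centroid $o$, write $K^\kappa=o+\kappa(K-o)$ and $\Delta K=K-K$. We use two standard facts:
$$\Delta K\subset(k+1)(K-o),\qquad |z|\,|\pi_zK|\le k|K|\quad\text{for }0\ne z\in\Delta K.\tag{C.1}$$
Here $\pi_z$ is the orthogonal projection onto $z^\perp$. The first is Minkowski's centroid inequality, and the second follows by Steiner symmetrization. If every line meets a measurable set $E$ in length at most $\lambda$, the second fact and Fubini's theorem give
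$$|K\cap E|\le k\lambda|K|/\operatorname{diam}K.\tag{C.2}$$

A *section* of a convex function $f$ is a convex body $\{f\le\ell\}$ with $\ell$ affine. Its *height* is $\max(\ell-f)$.

**Lemma 8.** *Let $f$ be convex on $\mathbb R^{d-1}$. Let $\{\Sigma_y\}$ be a family of convex bodies, each contained in a section $\widetilde\Sigma_y$ of $f$ of height $H_y>0$, with $\sup H_y<\infty$. There is a countable subfamily $\{\Sigma_i\}$ whose cores $\Sigma_i^{1/2}$ are disjoint and such that, for every $y$, some $i$ satisfies*
$$\Sigma_y\cap\Sigma_i\ne\emptyset,\qquad H_y\le2H_i,\qquad\Delta\Sigma_y\subset6d\,\Delta\widetilde\Sigma_i .$$

*Proof.* Go through the dyadic ranges of height in decreasing order. In each range, add a maximal family that keeps the cores disjoint. Every core $\Sigma_y^{1/2}$ then meets a selected core with $H_y\le2H_i$, say at $p$.

Let $z\in\Delta\Sigma_y/(2d)$. By (C.1), $p\pm z\in\Sigma_y$, so
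$$f(p+z)+f(p-z)-2f(p)\le2H_y\le4H_i.$$
Write $\widetilde\Sigma_i=\{f\le\ell_i\}$. Since $f(p)\le\ell_i(p)$, one of $p\pm z$ lies in $\{f\le\ell_i+2H_i\}$, as does $p$. By convexity, this set lies in the threefold dilate of $\widetilde\Sigma_i$ about a maximizer of $\ell_i-f$. Hence $z\in3\Delta\widetilde\Sigma_i$. ∎

**Lemma 9.** *Let $u\in C^2(\mathbb R^d)$ be convex and let $h>0$. If $S=\{\xi:u(x+\xi)+u(x-\xi)\le2u(x)+2h\}$ is bounded, then*
$$h^d\le C|S|\int_{x+dS}\det\nabla^2u .$$

*Proof.* Take $x=0$, and consider the convex envelope of the values of $u$ on $\partial(dS)$. Its supporting affine function $L$ at $0$ satisfies $L\le u$ on $\partial(dS)$. Moreover, $L(0)=\sum a_iu(x_i)$ for some convex combination $0=\sum a_ix_i$ of at most $d+1$ boundary points. We may assume $a_1\ge1/(d+1)$.

Put $\xi=x_1/d\in\partial S$. The two expressions
$$\pm\xi=(1\mp1/d)\sum_i a_ix_i\pm x_1/d$$
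are convex combinations of the $x_i$. Applying convexity to both and adding gives $u(\xi)+u(-\xi)\le2L(0)$. Thus $L(0)\ge u(0)+h$.

Let $S^\circ$ be the polar body. For $p$ in the interior of $(h/d)S^\circ$, the function $u-L-p\cdot x$ exceeds $-h$ on $\partial(dS)$ and is at most $-h$ at $0$. It therefore has an interior minimum. Hence $|\nabla u(dS)|\ge(h/d)^d|S^\circ|$. The area formula and the bound $|S||S^\circ|\ge c$, which follows from John's theorem, finish the proof. ∎

### C.3 Segments of least bending

We may replace $g$ by $g+\varepsilon I$ and let $\varepsilon\to0$ at the end, since this increases $\det g$ on $B$ by $o(1)$. So assume $g=\nabla^2u$ with $u$ uniformly convex.

Let $e$ minimize $u(e)+u(-e)$ on the unit sphere, with its sign chosen so that $\zeta(t_0e)\le-1$. Use orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with $e=(1,0)$. Define
$$u_0(y)=u(0,y),\qquad U(y)=\min_s\tfrac12\big[u(1,y+s)+u(-1,y-s)\big],\qquad h=U-u_0>0 .$$
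Both $u_0$ and $U$ are uniformly convex. Let $s(y)$ be the unique minimizer and put $v(y)=(1,s(y))$. The *fibre* through $y$ is the segment $X(t,y)=(t,y+ts(y))$, $|t|\le1$.

Also define the symmetric convex body
$$Z_y=\{z:u_0(y+z)+u_0(y-z)\le2U(y)\},$$
which depends continuously on $y$. The function $u(\xi)+u(-\xi)$ increases strictly along rays from the origin. Our choice of $e$ therefore gives $s(0)=0$, and $Z_0$ lies in the unit ball.

**Fibres do not cross.** At the minimizer, $\nabla_yu(1,y+s)=\nabla_yu(-1,y-s)$; call this vector $p$. Let $Y_\pm$ be the inverse of $\nabla_yu(\pm1,\cdot)$. Then
$$y+ts(y)=\tfrac{1+t}2Y_+(p)+\tfrac{1-t}2Y_-(p).$$
Both $Y_\pm$ are $C^1$ with symmetric positive definite Jacobian matrices. It follows that $X$ is $C^1$ and injective. The $p$-derivative of the right side lies between $1-|t|$ and $1+|t|$ times its value at $t=0$. So the Jacobian determinant $J$ of $X$ satisfies
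$$2^{1-d}\le J\le2^{d-1}\qquad\text{for }|t|\le1/2.\tag{C.3}$$

**Slopes vary little on sections.** If $\Sigma=\{U\le\ell\}$ is a section, then
$$s(y')-s(y)\in2\Delta\Sigma\qquad\text{for }y,y'\in\Sigma.\tag{C.4}$$
To see this, put $\bar y=(y+y')/2$ and $z=(s(y')-s(y))/2$. Exchanging the endpoints of the two fibres at $t=1$ gives two segments with midpoints $(0,\bar y\pm z)$. Hence
$$U(\bar y+z)+U(\bar y-z)\le U(y)+U(y')\le2\ell(\bar y),$$
so one of $\bar y\pm z$ lies in $\Sigma$.

**The averaging region.** Fix $\rho=\rho(d,A)\le1/4$ so that $\zeta(0,y)\ge1/2$ and $\zeta(t_0,y)\le-1/2$ for $|y|\le4\rho$. Raise a supporting affine function of $U$ at $0$ until the resulting section $Q=\{U\le\ell_Q\}$ has diameter $\rho$. By (C.4), $|s|\le2\rho$ on $Q$.

For $y\in\operatorname{int}Q$, let $T_y$ be a supporting affine function of $U$ at $y$. Consider the sections
$$\Sigma_{y,\sigma}=\{U\le(1-\sigma)T_y+\sigma\ell_Q\},\qquad0<\sigma\le1.\tag{C.5}$$
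They contain $y$, and they lie in $Q$ because $T_y\le U$. They vary continuously with $\sigma$, equal $Q$ at $\sigma=1$, and shrink to $\{y\}$ as $\sigma\to0$.

**Crossing the shell.** Let $E=\{x\in B:0\le t\le t_0,\ |\zeta|\le\delta\}$. Consider any segment $(t,y+ts)$, $0\le t\le t_0$, with $|y|,|s|\le2\rho$. Along it, $\zeta$ is concave and goes from at least $1/2$ to at most $-1/2$. It therefore takes each value in $[-\delta,\delta]$ exactly once, and at those points
$$-C\le\frac{d\zeta}{dt}\le-c.\tag{C.6}$$

The bending of $u$ along a fibre inside the shell is
$$q(y)=\int_0^{t_0}\mathbf 1_E(X(t,y))\,g_{X(t,y)}\big(v(y),v(y)\big)\,dt .$$
We will compare it with the total bending $h(y)$.

### C.4 The ridge structure spreads the bending

**Lemma 10.** $\displaystyle\int_Qq\le C\lambda\int_Qh$.

*Proof.* Write $g$ as in (1) with unit vectors $\theta_j$. Let $\mu$ be the measure on hyperplanes that gives $\{\theta_j\cdot x=b\}$ the weight $\psi_j(b)\,db$, summed over $j$. For $\Pi=\{\theta\cdot x=b\}$, put
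$$\alpha(y)=\theta\cdot(0,y)-b,\qquad\omega(y)=\theta\cdot v(y).$$
Let $\mathcal A$ be the set of $y\in\operatorname{int}Q$ with $\omega(y)\ne0$ whose fibre meets $\Pi$ at a point of $E$. We have $2h=\int_{-1}^1(1-|t|)g(v,v)\,dt$. Substituting $b=\theta_j\cdot X(t,y)$ here and in the definition of $q$ gives, on $\operatorname{int}Q$,
$$q=\int|\omega|\mathbf 1_{\mathcal A}\,d\mu(\Pi),\qquad2h=\int(|\omega|-|\alpha|)_+\,d\mu(\Pi).$$
It therefore suffices to prove, for each $\Pi$, that
$$\int_{\mathcal A}|\omega|\le C\lambda\int_Q(|\omega|-|\alpha|)_+.\tag{C.7}$$

For $y\in\mathcal A$, choose a section $\Sigma_y$ from (C.5) on which $\alpha$ has oscillation exactly $|\omega(y)|/8$. If the oscillation on $Q$ is smaller than this, take $\Sigma_y=Q$. By (C.4), $|\omega|\ge\frac34|\omega(y)|$ on $\Sigma_y$. Since $|\alpha(y)|\le t_0|\omega(y)|$, we also have $|\alpha|\le\frac14|\omega(y)|$ there.

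Apply Lemma 8 with $f=U$ and $\widetilde\Sigma_y=\Sigma_y$. Call the selected points $y_i$ and put $\omega_i=\omega(y_i)$. The cores are disjoint subsets of $Q$, so
$$\int_Q(|\omega|-|\alpha|)_+\ge c\sum_i|\omega_i||\Sigma_i|.\tag{C.8}$$
By Lemma 8 and (C.4), there is $C_2=C_2(d)\ge1$ such that $\mathcal A$ is covered by the sets
$$\mathcal A_i=\{y\in\mathcal A:\ y-y_i\in C_2\Delta\Sigma_i,\ \ s(y)-s(y_i)\in C_2\Delta\Sigma_i\}.$$
On $\mathcal A_i$ we have $|\omega|\le C|\omega_i|$. The fibres from $\mathcal A_i$ cross $\Pi$ inside the convex set
$$P_i=\Pi\cap\big[\{0\}\times(y_i+2C_2\Delta\Sigma_i)+\mathbb Rv(y_i)\big],$$
and $|P_i|\le C|\Sigma_i|/|\omega_i|$.

The set $P_i$ has diameter at least $c$. Indeed, if $\alpha$ oscillates by $|\omega_i|/8$ on $\Sigma_i$, then $t$ varies by at least $1/8$ on $P_i$. If instead $\Sigma_i=Q$, then the projection of $P_i$ along $v(y_i)$ onto $\{t=0\}$ contains $Q$, and this projection is $2$-Lipschitz. So (C.2) gives $|P_i\cap E|\le C\lambda|P_i|$.

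The map from $y$ to its crossing point is injective, and the area element $da$ on $\Pi$ satisfies $|\omega|\,da=J\,dy$. By (C.3),
$$\int_{\mathcal A_i}|\omega|\,dy\le C\omega_i^2|P_i\cap E|\le C\lambda|\omega_i||\Sigma_i| .$$
Summing over $i$ and using (C.8) proves (C.7). ∎

### C.5 A concentrated determinant concentrates the bending

The next lemma uses the upper bound on $\det g$.

**Lemma 11.** *If $y\in Q$ and $Z_y$ lies in the unit ball, then $h(y)^d\le C\eta|Z_y|^2$.*

*Proof.* Let $S$ be the set in Lemma 9 for $x=(0,y)$ and $h=h(y)$. By the definition of $U$, it lies in $\{|t|\le1\}$ and contains $\pm v(y)$.

Suppose that $tv(y)+(0,z)\in S$. A convex combination with one of $\pm v(y)$ shows that $z/(1+|t|)\in Z_y$. Hence $S\subset[-1,1]v(y)+\{0\}\times2Z_y$. In particular, $|S|\le2^d|Z_y|$, and $P=x+dS$ lies in $B$.

Let $0<\sigma<1/2$. Since $\zeta$ is concave and $\zeta(x)\ge1/2$, dilation about $x$ by $(1-2\sigma)/(1+2\sigma)$ maps $P\cap\{\zeta\ge-\sigma\}$ into $P\cap\{\zeta\ge\sigma\}$. Therefore $|P\cap\{|\zeta|<\sigma\}|\le4d\sigma|P|$. As $F$ is nonincreasing,
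$$\int_P\det g\le|P|\int_0^1F\big(\sigma/(4d)\big)\,d\sigma\le4d\,\eta|P| .$$
Lemma 9 now gives the claim. ∎

We next use the lower bound on $\det g$. A *tube* is a convex body $\Sigma\subset\{|y|\le2\rho\}$ with centroid $o\in Q$, together with fibres of one of two kinds:

* (a) $\Sigma\subset Q$ is a section of $U$, and the fibres are those defined above.
* (b) The fibres all have the direction $v(o)$, and $q$ is computed along these parallel fibres.

**Lemma 12.** *Suppose that a tube admits an affine function $\ell$ and a number $H>0$ with*
$$u_0\le\ell\text{ on }\Sigma,\qquad U(o)\le\ell(o)\le u_0(o)+H,\qquad H^d\le C\eta|\Sigma|^2.\tag{C.9}$$
*Then $\displaystyle\int_{\Sigma^{1/2}}q\ge c\,\frac{\delta M}\eta\,H|\Sigma|$.*

*Proof.* Write $v_o=v(o)$. Let $\mathcal D$ be the convex hull of $\{0\}\times\Sigma$ and the two points $(0,o)\pm v_o$. Its centroid is $(0,o)$. Extend $\ell$ to an affine function $L$ on $\mathbb R^d$ so that $u-L$ takes the same value at the two apexes. That value is $U(o)-\ell(o)\le0$.

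Thus $u-L\le0$ on $\mathcal D$, and $u-L\ge-H$ at its centroid. Convexity and (C.1) give $|u-L|\le CH$ on $\mathcal D$, and then
$$|\nabla(u-L)\cdot\xi|\le CH\quad\text{on }\mathcal D^{7/8},\text{ for all }\xi\in\Delta\mathcal D.\tag{C.10}$$
The cylinder
$$\mathcal C=\{(0,y)+tv_o:y\in\Sigma^{5/8},\ 0\le t\le t_0\}$$
lies in $\mathcal D^{3/4}$. It contains the fibres from $\Sigma^{1/2}$ for $0\le t\le t_0$. In case (a) this follows from (C.4), (C.1) and $2dt_0=1/8$.

*Tangential directions.* Choose $z_1,\dots,z_{d-1}\in\Delta\Sigma$ maximizing $|\det(z_1,\dots,z_{d-1})|$. This determinant is at least $c|\Sigma|$.

By (C.6), for $|\sigma|\le\delta$ the set $\{\zeta=\sigma\}\cap\mathcal C$ is a graph $y\mapsto(0,y)+\gamma_\sigma(y)v_o$, with $\|\gamma_\sigma\|_{C^2}\le C$. Its tangent vectors are $\tau_k=(0,z_k)+(\partial_{z_k}\gamma_\sigma)v_o$. Let $w(y)$ be the value of $u-L$ on this graph. By (C.10),
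$$\partial_{z_k}w=O(H),\qquad\partial_{z_k}^2w=g(\tau_k,\tau_k)+O(H).$$
Integrate along lines parallel to $z_k$ and use the second fact in (C.1). This gives $\int_{\Sigma^{5/8}}g(\tau_k,\tau_k)\,dy\le CH|\Sigma|$. Integrating over $\sigma$ with (C.6), we obtain
$$\int_{E\cap\mathcal C}g(\tau_k,\tau_k)\le C\delta H|\Sigma|.\tag{C.11}$$

*The fibre direction.* Let $E'\subset E\cap\mathcal C$ be the part of $E$ swept out by the fibres from $\Sigma^{1/2}$, and let $v$ denote the fibre direction on $E'$. By (C.3) and (C.6),
$$|E'|\ge c\delta|\Sigma|,\qquad\int_{E'}g(v,v)\le C\int_{\Sigma^{1/2}}q.$$
The vectors $\tau_k$ span $\ker d\zeta$, so (C.6) also gives
$$|\det(v,\tau_1,\dots,\tau_{d-1})|=\Big|\frac{\partial_v\zeta}{\partial_{v_o}\zeta}\Big|\,|\det(z_1,\dots,z_{d-1})|\ge c|\Sigma| .$$
By Hadamard's inequality, $g(v,v)\prod_kg(\tau_k,\tau_k)\ge cM|\Sigma|^2$ on $E'$. Take $d$-th roots, integrate over $E'$, and apply Hölder's inequality and (C.11):
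$$cM|\Sigma|^2(\delta|\Sigma|)^d\le(\delta H|\Sigma|)^{d-1}\int_{\Sigma^{1/2}}q .$$
The last condition in (C.9) gives $|\Sigma|^2/H^{d-1}\ge cH/\eta$, and the claim follows. ∎

### C.6 Proof of Proposition 7

Put $\rho'=\rho/(4d)$. There are two cases.

**Case 1: some $Z_y$ with $y\in Q$ contains a vector of length $\rho'$.**

Recall that $Z_0$ lies in the unit ball. By continuity, there is $o\in Q$ with $\rho'\le\max_{z\in Z_o}|z|\le1$. Take the tube $\Sigma=o+\rho Z_o$ of kind (b), and put $H=2h(o)$. Let $\ell$ be the tangent affine function of $u_0$ at $o$, raised by $H$. The definition of $Z_o$ and Lemma 11 give (C.9).

Use the sets $\mathcal C$ and $\mathcal D$ from the proof of Lemma 12. Relative to its centroid, $\mathcal D$ contains $\pm v_o$ and a pair $\pm(0,z)$ with $|z|=\rho\rho'$. So every point of $\mathcal C$ is the centre of a two-dimensional disc of radius $c$ inside $\mathcal D^{7/8}$.

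Any hyperplane $\Pi$ that meets $\mathcal C$ therefore cuts $\mathcal D^{7/8}$ in a convex set of diameter at least $c$. By (C.2), $|\Pi\cap E\cap\mathcal C|\le C\lambda|\Pi\cap\mathcal D^{7/8}|$. Multiply by $(\theta\cdot v_o)^2$ and integrate against $\mu$ to get
$$\int_{\Sigma^{1/2}}q\le\int_{E\cap\mathcal C}g(v_o,v_o)\le C\lambda\int_{\mathcal D^{7/8}}g(v_o,v_o)\le C\lambda H|\Sigma| .$$
The last step integrates along $v_o$ and uses (C.10). Comparison with Lemma 12 gives $\delta M\le C\lambda\eta$.

**Case 2: every $Z_y$ with $y\in Q$ lies in the open ball of radius $\rho'$.**

For a section $\Sigma=\{U\le\ell\}$, write $\widetilde\Sigma=\{u_0\le\ell\}\supset\Sigma$. We first show that $|\widetilde Q|\le2|Q|$.

Choose $a,b\in Q$ with $|a-b|=\rho$, and put
$$W=\Big(1-\frac1{2d}\Big)\widetilde Q+\frac1{2d}\cdot\frac{a+b}2,\qquad z=\frac{a-b}{4d}.$$
For $y\in W$ we have $y\pm z\in\widetilde Q$. If also $y\in\partial Q$, then $u_0(y+z)+u_0(y-z)\le2\ell_Q(y)=2U(y)$. This would put $z\in Z_y$ with $|z|=\rho'$, which is excluded. So the convex set $W$ misses $\partial Q$ and contains $(a+b)/2\in Q$. Hence $W\subset Q$, and $|Q|\ge|W|\ge|\widetilde Q|/2$.

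Now fix $y\in\operatorname{int}Q$ and consider the family (C.5). As $\sigma\to0$, we have $|\Sigma_{y,\sigma}|\to0$, while $|\widetilde\Sigma_{y,\sigma}|$ stays bounded below because $h(y)>0$. So some member $\Sigma_y=\{U\le\ell\}$ satisfies
$$|\widetilde\Sigma_y|=2|\Sigma_y|.$$
Put $H_y=\max(\ell-u_0)$. Then $h(y)\le H_y$, and the heights $H_y$ are bounded over $y$. The first two conditions of (C.9) hold for this tube of kind (a).

We check the third. The convex set $\{u_0\le\ell-H_y/(4d)\}$ contains a dilate of $\widetilde\Sigma_y$ by the factor $1-1/(4d)$. It therefore occupies at least three quarters of $\widetilde\Sigma_y$. It must meet both $\Sigma_y$ and its complement, so it contains a point $y_*\in\partial\Sigma_y$.

At this point $U(y_*)=\ell(y_*)$, so $h(y_*)\ge H_y/(4d)$. Moreover, for each $z\in Z_{y_*}$, one of $y_*\pm z$ lies in $\widetilde\Sigma_y$. Thus $|Z_{y_*}|\le4|\Sigma_y|$. Lemma 11 at $y_*$ gives $H_y^d\le C\eta|\Sigma_y|^2$, as required.

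Apply Lemma 8 to these tubes with $f=u_0$, and call the selected points $y_i$. Every $y\in\operatorname{int}Q$ has an index $i$ with $h(y)\le2H_i$ and $y\in y_i+(6d+1)\Delta\widetilde\Sigma_i$. By (C.1), this last set has volume at most $C|\Sigma_i|$. Lemma 12 on the disjoint cores, followed by Lemma 10, now gives
$$\int_Qh\ \le\ C\sum_iH_i|\Sigma_i|\ \le\ \frac{C\eta}{\delta M}\int_Qq\ \le\ \frac{C\lambda\eta}{\delta M}\int_Qh .$$
Since $0<\int_Qh<\infty$, we conclude that $\delta M\le C\lambda\eta$. ∎

## Appendix D. Proof of Proposition 5

Choose a continuous $\beta$ with $\mathbf 1_{[-2,2]}\le\beta\le\mathbf 1_{[-3,3]}$, and put
$$G(x)=\frac1\delta\int_{S^1}\beta\Big(\frac{\theta\cdot x-1}\delta\Big)\theta\theta^\top\,d\theta .$$
By Riemann sums and Lemma 1, $I+G$ is a uniform limit on $\Omega$ of shallow network metrics. It therefore suffices to prove both bounds for $I+G$.

Let $\sigma=\big||x|-1\big|$, and let $\vartheta$ be the angle between $\theta$ and $x$. The integrand is supported where $\big||x|\cos\vartheta-1\big|\le3\delta$. On this set $|\vartheta|\le C\sqrt{\sigma+\delta}$. If $\sigma>6\delta$, we also have $|\sin\vartheta|\ge c\sqrt\sigma$ there. In either case the set has measure at most $C\delta/\sqrt{\sigma+\delta}$.

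By symmetry, $G$ is diagonal in the radial and tangential directions. Its radial eigenvalue is at most $C(\sigma+\delta)^{-1/2}$. Its tangential eigenvalue carries an extra factor $\sin^2\vartheta$, so it is at most $C$. Hence $\det(I+G)\le C(\sigma+\delta)^{-1/2}$ on $\Omega$.

If $\sigma\le\delta$, then $\beta=1$ for all $|\vartheta|\le\sqrt\delta$. The radial eigenvalue is then at least $c\delta^{-1/2}$, and so is $\det(I+G)$. ∎
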